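# Faithful Relational Reasoning in Optimal Dimension: Tight Bounds for Convex Coordinate-wise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings represent relations as geometric regions, whose arrangement determines the rules that a model captures. Charpenay & Schockaert (2026) showed that convex coordinate-wise regions can faithfully capture any set of closed path rules up to a given inference depth, if the encoder and decoder may use different regions. The dimension bound that their construction provides is exponential in the depth. We determine the optimal dimension. For depth $m$ and rule bodies of length at most $K$, it is exactly $\max(1,\lfloor m(K-1)/2\rfloor)$ in the worst case. The upper bound holds for any number of relations, while four relations suffice for the lower bound. We also find the optimal dimension for balanced rule bases when the encoder and decoder are tied, and show that polygon models may need exponentially many vertices, whatever their dimension.

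## 1. Introduction

Many inferences about knowledge graphs amount to composing relations. Embedding models approximate such inferences cheaply, by assigning a vector to each entity and testing candidate facts on these vectors. To analyze which inferences a model supports, one can identify each relation with the region formed by the pairs of vectors that pass the test (Gutiérrez-Basulto & Schockaert, 2018). A rule then becomes an inclusion between regions. An embedding is *faithful* to a rule base if the inclusions that hold are precisely the derivable ones.

Efficient models typically use regions that are *convex* and *coordinate-wise*, meaning that they are products of convex planar sets (Pavlovic & Sallinger, 2023; Charpenay & Schockaert, 2024). The strongest expressivity result for this class is due to Charpenay & Schockaert (2026, Proposition 5.1). It states that any set of closed path rules can be faithfully captured up to any fixed depth, provided that one family of regions encodes the facts and another one answers the queries. Its proof spends a coordinate on each unwanted rule that is still captured. With relations $\mathcal R$ and derivable bodies of length up to $N$, this gives a dimension bound of order $|\mathcal R|^{N+1}$. It was not known whether the dimension has to grow with the depth at all.

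This paper settles how many dimensions are needed. We obtain the following results:

- Every rule base with bodies of length at most $K$ can be faithfully captured up to depth $m$ in dimension $\max(1,\lfloor m(K-1)/2\rfloor)$. The encoder does not depend on the rules.
- This dimension is optimal for all $m\ge1$ and $K\geq 2$, even if arbitrary convex planar sets are allowed. In particular, the depth bound cannot be dropped.
- For rule bases that are balanced by a single weighting, an analogous optimal bound holds with one family of regions.
- Our polygons have exponentially many vertices. For some fixed rule base, this is unavoidable in any dimension.

## 2. Background

**Preliminaries** We work in the setting of Charpenay & Schockaert (2026). Let $\mathcal R$ be a finite set of relations. The *closed path rule*
$$r_1(X_1,X_2)\wedge\dots\wedge r_n(X_n,X_{n+1})\to s(X_1,X_{n+1})$$
is written $w\subseteq s$, where the non-empty word $w=r_1\cdots r_n$ is its *body* and $s$ is its *head*. For a rule base $\mathcal P$, we write $\mathcal P\models_m w\subseteq s$ if $w$ can be rewritten to $s$ in at most $m$ steps, each replacing the body of a rule from $\mathcal P$ by its head. We write $\mathcal P\models w\subseteq s$ if this holds for some $m$. If the bodies in $\mathcal P$ have length at most $K$, then $\mathcal P\models_m w\subseteq s$ implies
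$$|w|\le m(K-1)+1. \tag{1}$$

**Region-based Embeddings** A $d$-dimensional relation embedding $\eta$ assigns a region $\eta(r)\subseteq\mathbb R^d\times\mathbb R^d$ to each $r\in\mathcal R$. Regions are composed as binary relations:
$$A\diamond B=\{(x,z)\mid \exists y\,.\,(x,y)\in A\wedge(y,z)\in B\}.$$
We put $\eta(r_1\cdots r_n)=\eta(r_1)\diamond\dots\diamond\eta(r_n)$. The embedding is *convex coordinate-wise* if there are convex sets $\eta_i(r)\subseteq\mathbb R^2$ with
$$\eta(r)=\{(\mathbf x,\mathbf y)\mid (x_i,y_i)\in\eta_i(r)\text{ for } i=1,\dots,d\}.$$
It is a *polygon embedding* if each $\eta_i(r)$ is a polygon, by which we mean the convex hull of a finite set. We denote convex hulls by CH.

**Definition 2.1.** *A pair $(\eta,\eta')$ of relation embeddings, the encoder and the decoder,* captures *$w\subseteq s$ if $\eta(w)\subseteq\eta'(s)$. It* faithfully captures $\mathcal P$ up to depth $m$ *if it captures exactly the rules with $\mathcal P\models_m w\subseteq s$. It* faithfully captures $\mathcal P$ *if the same holds with $\models$. The pair is* accordant *if $\eta=\eta'$.*

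Coordinate-wise regions are composed coordinate by coordinate. If some $\eta_i(w)$ is empty, then every rule with body $w$ is captured. Otherwise, $w\subseteq s$ is captured iff $\eta_i(w)\subseteq\eta'_i(s)$ for all $i$.

**Paths** For $A\subseteq\mathbb R^2$, an *$A$-path of length $n\ge1$* is a sequence $x_0,\dots,x_n$ whose *steps* $(x_{i-1},x_i)$ belong to $A$. Its *endpoint pair* is $(x_0,x_n)$. These pairs form the $n$-fold composition $A^n$. Throughout the paper, we write
$$d_N=\max\big(1,\lfloor (N-1)/2\rfloor\big).$$

## 3. Capturing Rule Bases in Few Dimensions

Our main construction applies to any set of rules of bounded length, whether or not it arises from inference.

**Proposition 3.1.** *For every finite $\mathcal R$ and $N\ge1$, there is a polygon embedding $\eta$ of dimension $d_N$ with the following property. For every set $\mathcal S$ of closed path rules with bodies of length at most $N$, there is a polygon embedding $\eta'$ such that $(\eta,\eta')$ captures the rules in $\mathcal S$ and no other closed path rule, of any length.*

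By (1), we can choose $\mathcal S$ to consist of the consequences of a rule base up to depth $m$.

**Corollary 3.2.** *Let $\mathcal P$ be a set of closed path rules with bodies of length at most $K$, and let $m\in\mathbb N$. Some pair of convex coordinate-wise embeddings of dimension $\max(1,\lfloor m(K-1)/2\rfloor)$ faithfully captures $\mathcal P$ up to depth $m$.*

As in Charpenay & Schockaert (2026), $\eta'_i(s)$ is the convex hull of the regions $\eta_i(w)$ that it has to contain. The task is then to give each word, in some coordinate, a point outside the convex hull of the regions of the other words. We do this in two stages.

The first stage only distinguishes lengths (Appendix A). For $2\le k\le N-2$, we construct one polygon that separates each of the lengths $1,k,k+1,N$ from all other lengths up to $N$. Starting near its right end, a path can descend quickly along the lower boundary or slowly along the upper boundary. The quick path has length $k$ and the largest possible start. The slow path has length $k+1$ and the smallest possible end. Both endpoint pairs are therefore extreme.

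**Example 3.3.** *For $k=2$, the quick path is a small perturbation of $3,1,0$ and the slow path is a small perturbation of $3,\frac32,\frac34,0$. After the perturbation, the first one starts slightly higher, while the second one ends slightly lower.*

The second stage distinguishes words of equal length, at no cost in dimension (Appendix B). Each vertex used by one of these paths is replaced by a short parabolic arc, which has room for a separate point for every word.

## 4. Convexity Forces Linear Dimension

Apart from the lengths $1$ and $N$, each coordinate of our construction handles two lengths. No convex planar set can do better. Consider relations $r,s_0,s_1,s_2$, with indices taken modulo 3.

**Proposition 4.1.** *Let $\eta,\eta'$ be convex coordinate-wise embeddings. Suppose that, for all $1\le n\le N$ and all $c$, the pair $(\eta,\eta')$ captures $r^n\subseteq s_c$ iff $n\not\equiv c \pmod 3$. Then its dimension is at least $d_N$.*

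The regions are not assumed to be closed or bounded. To apply this result, let $\mathcal P_K$ consist of the following rules, for all $c$:
$$r^j\subseteq s_c\quad(1\le j\le K,\ j\not\equiv c),\qquad\qquad r^js_c\subseteq s_{c+j}\quad(1\le j\le K-1).$$
A derivation of $r^n\subseteq s_c$ applies one rule of the first kind, followed by rules of the second kind. Hence $\mathcal P_K\models_m r^n\subseteq s_c$ iff $n\not\equiv c$ and $n\le m(K-1)+1$, for $m\geq1$.

**Corollary 4.2.** *Let $K\ge2$ and $m\ge1$. The least dimension in which a pair of convex coordinate-wise embeddings can faithfully capture $\mathcal P_K$ up to depth $m$ is $\max(1,\lfloor m(K-1)/2\rfloor)$. No such pair, of any finite dimension, faithfully captures $\mathcal P_K$ without a depth bound.*

For rules with at most two relations in the body and $m\ge2$, the optimal dimension is thus $\lfloor m/2\rfloor$.

## 5. Accordant Embeddings

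Some rule bases have no faithful accordant convex coordinate-wise embedding (Charpenay & Schockaert, 2026, Proposition 4.2). One of the sufficient conditions in that paper uses weightings $\omega:\mathcal R\to\mathbb N\setminus\{0\}$, extended additively to words. Such a weighting *balances* $r$ if $\mathcal P\models w\subseteq r$ implies $\omega(w)=\omega(r)$.

**Proposition 5.1.** *Let $\mathcal P$ be a finite set of closed path rules, and suppose $\omega$ balances every relation that occurs in a body. Let $N$ be the largest weight of a body in $\mathcal P$. Then $\mathcal P$ is faithfully captured by an accordant convex coordinate-wise embedding of dimension $d_N$. This bound is optimal for every $N$.*

The earlier existence result (Charpenay & Schockaert, 2026, Proposition 5.4) also allows so-called regular relations and a separate weighting for each head. We do not treat these cases.

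**Example 5.2.** *In each of the seven rule bases of the FAIRE benchmark, the head occurs in no body and the bodies have length at most 4. Charpenay & Schockaert (2026) note that six dimensions suffice for perfect results on this benchmark. Taking $\omega=1$, we find that each of these rule bases has a faithful accordant embedding in dimension one.*

## 6. Beyond Dimension

For fixed $\mathcal P$, the polygons behind Corollary 3.2 have $2^{O(m)}$ vertices in total (see Appendix E). The entity vectors are thus short, but the regions are complex. Additional dimensions cannot remove this cost. Let $\mathcal Q$ consist of the eight rules $a_i\,e_c\,a_j\subseteq e_{c+ij}$, with all indices taken modulo 2.

**Proposition 6.1.** *Any pair of polygon embeddings that faithfully captures $\mathcal Q$ up to depth $m$ has $2^{\Omega(m)}$ vertices in total.*

## 7. Related Work

Gutiérrez-Basulto & Schockaert (2018) initiated the study of convex models of rules. They used Helly's theorem to derive a dimension lower bound from disjointness constraints, which are not available in our setting. Among coordinate-wise models, parallelograms capture individual closed path rules (Pavlovic & Sallinger, 2023). Octagons and MuRE faithfully capture rule bases whose non-trivial consequences repeat no relation (Charpenay & Schockaert, 2024; 2025). Pavlovic et al. (2025) capture bounded inference for arbitrary sets of closed path rules, but their regions compare different coordinates.

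The closest work is Charpenay & Schockaert (2026). We reuse several of its ideas: defining the decoder by convex hulls, keeping compositions non-empty through a common diagonal point, singling out a length by a path that overshoots this point, and simulating weights by repetition. The new ingredients are the treatment of two consecutive lengths in one coordinate, the separation of all words of a given length within that coordinate, and the lower bounds.

Paths in convex relations also arise in the termination analysis of constraint loops (Guilmant et al., 2024), where the question is whether an infinite path exists. The proof of Proposition 6.1 combines standard tools: repeated halving for two-variable inequalities (Nelson, 1978), packing bounds (Haussler, 1995), and the small discrepancy of the inner product function (Chor & Goldreich, 1988).

## 8. Conclusions

We have shown that faithful reasoning up to depth $m$ with convex coordinate-wise regions requires exactly $\max(1,\lfloor m(K-1)/2\rfloor)$ dimensions in the worst case. This replaces an exponential bound by an optimal linear one. Our results concern representation only. The construction relies on small margins, and we make no claim that it can be learned. Characterizing the rule bases that have faithful accordant embeddings remains open.

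## References

Charpenay, V. and Schockaert, S. Capturing knowledge graphs and rules with octagon embeddings. In *IJCAI*, 2024.

Charpenay, V. and Schockaert, S. Less is MuRE: Revisiting shallow knowledge graph embeddings. In *EMNLP*, 2025.

Charpenay, V. and Schockaert, S. Faithful relational reasoning with region-based embeddings: Expressivity of convex coordinate-wise models. In *ICML*, 2026.

Chor, B. and Goldreich, O. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2), 1988.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Guilmant, Q., Lefaucheux, E., Ouaknine, J., and Worrell, J. The 2-dimensional constraint loop problem is decidable. In *ICALP*, 2024.

Gutiérrez-Basulto, V. and Schockaert, S. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. In *KR*, 2018.

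Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69(2), 1995.

Nelson, C. G. An $n^{\log n}$ algorithm for the two-variable-per-constraint linear programming satisfiability problem. Technical report, Stanford University, 1978.

Pavlovic, A. and Sallinger, E. ExpressivE: A spatio-functional embedding for knowledge graph completion. In *ICLR*, 2023.

Pavlovic, A., Sallinger, E., and Schockaert, S. Faithful differentiable reasoning with reshuffled region-based embeddings. In *KR*, 2025.

## A. Polygons that Separate Lengths

Fix $2\le k\le N-2$. For a polygon $C$, let $H(C)=\mathrm{CH}(C^1\cup\dots\cup C^N)$, which is again a polygon. We call a $C$-path *isolated* if, among all $C$-paths of length at most $N$, it is the unique maximizer of some linear function of the endpoint pair.

Suppose a path is the only one of length at most $N$ that optimizes one endpoint and, subject to this, the other endpoint. Its endpoint pair is then a vertex of $H(C)$, so the path is isolated.

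### A.1. Definition

Let $X=2^k-1$ and $\theta=1-2^{1-k}$. We choose $\delta>0$ sufficiently small, and then $\gamma>0$ sufficiently small relative to $\delta$. Put
$$f(t)=\frac t2-\delta t^2,\qquad g(t)=\frac{t-1}2-\delta t(X-t),$$
and define four sequences:
$$\begin{aligned}
x_0&=X, & x_i&=g(x_{i-1})\quad(1\le i\le k),\\
y_0&=X-\delta, & y_i&=f(y_{i-1})\quad(1\le i\le k),\qquad y_{k+1}=(1+\delta)x_k,\\
u_0&=-\gamma, & u_i&=f(u_{i-1})\quad(1\le i\le N),\\
v_0&=\tfrac12, & v_1&=f(v_0).
\end{aligned}$$
As $\delta\to0$, we have $x_i\to2^{k-i}-1$ and $y_i\to X/2^i$ for $i\le k$. Moreover, $x_1=2^{k-1}-1$, while $x_i<2^{k-i}-1$ for $i\ge2$. We can therefore assume
$$y_{k+1}<x_k<u_0<\dots<u_N<0,\qquad (1+\delta)\theta<y_k<x_{k-1}-\delta,\qquad x_1<y_1. \tag{2}$$

Let $F$ and $G$ be the piecewise linear functions on $[u_0,X]$ through the following points, listed from left to right:
$$\begin{aligned}
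F:&\quad (u_0,u_1),\dots,(u_{N-1},u_N),\ (0,0),\ (v_0,v_1),\ (y_{k-1},y_k),\dots,(y_0,y_1),\ (x_0,x_1);\\
G:&\quad (u_0,u_1),\ (y_k,y_{k+1}),\ (x_{k-1},x_k),\dots,(x_0,x_1).
\end{aligned}$$
We define $C=\{(a,b)\mid u_0\le a\le X,\ G(a)\le b\le F(a)\}$.

### A.2. Basic Properties

**Lemma A.1.** *The set $C$ is a polygon whose vertices are the listed points. Furthermore:*

1. *$F$ strictly increases up to $y_0$ and then strictly decreases, and $F(t)\le f(t)\le t/2$.*
2. *$G$ strictly decreases up to $y_k$ and then strictly increases, with slopes below 1.*
3. *$G(\theta)>x_k$.*

*Proof.* The function $f$ is strictly concave and increasing on $[u_0,X]$. All points defining $F$ lie on its graph, except for the last one, which satisfies $x_1<y_1<f(X)$. So the slopes of $F$ strictly decrease, only the last is negative, and $F\le f$.

The first slope of $G$ is negative. The second is positive and tends to 0 with $\delta$. The others belong to consecutive chords of the strictly convex function $g$, and tend to $\frac12$. So the slopes of $G$ strictly increase. Since $F$ and $G$ agree at both ends, they bound a polygon with the stated vertices.

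Finally, as $\gamma\to0$, $G(\theta)$ tends to $\theta y_{k+1}/y_k=(1+\delta)\theta x_k/y_k$. This exceeds $x_k$ by (2). ∎

In particular, $x,y,u,v$ are $C$-paths, and their steps are pairwise distinct vertices of $C$.

**Lemma A.2.** *The paths $x,y,u,v$, of lengths $k,k+1,N,1$, are isolated.*

*Proof.* Let $p$ be a $C$-path of length $j\le N$.

*The path $x$.* Suppose $p_0=X$, the largest possible start. Then $p_1=x_1$. As $G$ strictly increases on $[x_{k-1},X]$, we have $p_i\ge x_i$ for $i\le\min(j,k)$, with equality only if $p$ agrees with $x$ up to $i$. If $j>k$, then $p_{j-1}\le x_1/2^{k-1}=\theta$, and so $p_j\ge G(\theta)>x_k$. Thus $p_j>x_k$ unless $p=x$.

*The path $y$.* Suppose $p_j=y_{k+1}$, the smallest possible end, and $p_0\ge y_0$. Then $p_{j-1}=y_k$. By Lemma A.1(2) and induction, $p_i\ge x_i-\delta>y_k$ for $i\le\min(j,k-1)$. Hence $j-1\ge k$. By Lemma A.1(1), $p_i\le y_i$ for $1\le i\le k$, with equality only if $p$ agrees with $y$ up to $i$. Moreover, $p_i\le y_k/2$ for $i>k$. Thus $p_{j-1}=y_k$ forces $p=y$.

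*The path $u$.* Suppose $p_0=u_0$, the smallest possible start. Then $p_i\le u_i$ for all $i\le j$, with equality only if $p$ agrees with $u$ up to $i$. Thus $p_j<u_N$ unless $p=u$.

*The path $v$.* The tangent to $f$ at $v_0$ is $\tau(t)=(\frac12-\delta)t+\frac\delta4$. If $j=1$, then $p_1\le f(p_0)\le\tau(p_0)$, with equality throughout only for $p=v$. If $j\ge2$, then $p_j\le\max(p_0,0)/4<\tau(p_0)$, as we can assume $\delta<\frac14$ and $\gamma<\frac\delta2$. ∎

**Lemma A.3.** *There is a compact set $Z$, disjoint from $H(C)$, which meets $C^j$ for every $j>N$.*

*Proof.* Take $Z=\{u_0\}\times[F(u_N),0]$. We have $t<F(t)<0$ on $[u_0,0)$. Following the graph of $F$ from $u_0$ for more than $N$ steps therefore gives an endpoint pair in $Z$. On the other hand, $u_0$ is the smallest first coordinate in $H(C)$. By the previous proof, the corresponding second coordinates are at most $u_N<F(u_N)$. ∎

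## B. Proof of Proposition 3.1

We keep the notation of Appendix A. The first lemma is a form of linear programming duality.

**Lemma B.1.** *Let $z$ be an isolated $C$-path of length $n$ whose steps are vertices of $C$. There are non-zero reals $\lambda_0,\dots,\lambda_n$ such that:*

1. *for each $i$, the step $(z_{i-1},z_i)$ is the unique maximizer of $\lambda_ib-\lambda_{i-1}a$ over $(a,b)\in C$;*
2. *the function $\lambda_nb-\lambda_0a$ isolates $z$.*

*Proof.* Let the linear function $\ell$ isolate $z$. Write the elements of $\mathbb R^{2n}$ as $(a_1,b_1,\dots,a_n,b_n)$. Let $T$ be the product of the cones generated by the sets $C-(z_{i-1},z_i)$. This is a pointed polyhedral cone, because the steps are vertices. Let $L$ be the cone defined by $\ell(a_1,b_n)\ge0$ and $b_i=a_{i+1}$ for $1\le i<n$.

We have $T\cap L=\{0\}$. Otherwise, a small multiple of a non-zero common element would perturb $z$ into another path without lowering $\ell$. By separating $L$ from a compact base of $T$, we obtain a linear function $\Lambda$ that is negative on $T\setminus\{0\}$ and non-negative on $L$. The latter property gives
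$$\Lambda=\mu\,\ell(a_1,b_n)+\sum_{i=1}^{n-1}\lambda_i(b_i-a_{i+1}),\qquad\mu\ge0.$$
Define $\lambda_0$ and $\lambda_n$ by $\mu\,\ell(a,b)=\lambda_nb-\lambda_0a$.

Small changes to $\mu,\ell,\lambda_1,\dots,\lambda_{n-1}$ keep $\Lambda$ negative on $T\setminus\{0\}$. They also preserve the fact that $\ell$ isolates $z$, as $H(C)$ is a polygon. We may thus assume that $\mu>0$ and that all $\lambda_i$ are non-zero. This gives the second claim. The first follows from $\Lambda=\sum_{i=1}^n(\lambda_ib_i-\lambda_{i-1}a_i)$, by considering each factor of $T$ separately. ∎

Given planar sets $A_r$, we write $A_w$ for their composition along the word $w=w_1\cdots w_n$. A path of length $n$ is *labelled* $w$ if its $i$-th step lies in $A_{w_i}$ for every $i$.

**Lemma B.2.** *There are polygons $A_r\supseteq C$ $(r\in\mathcal R)$ such that the following hold for $D=\mathrm{CH}(\bigcup_rA_r)$.*

1. *For every word $w$ with $|w|\in\{1,k,k+1,N\}$, there is an isolated $D$-path $z^w$ whose steps are vertices of $D$ and whose only label is $w$.*
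2. *For every word $w$ with $|w|>N$, we have $A_w\not\subseteq H(D)$.*

*Proof.* Let $h(t)=t-t^2$, and let $0<\varepsilon<\frac12$ be small. Note that $h$ maps $(0,\varepsilon)$ injectively into itself.

For each of the four paths $z$ from Lemma A.2, we proceed as follows. Let $n$ be its length, take the $\lambda_i$ from Lemma B.1, and put $\phi_i(t)=\lambda_i(t-z_i)$. Assign distinct numbers $t_w\in(0,\varepsilon)$ to the words of length $n$. Writing $h^i$ for the $i$-th iterate, define $z^w$ by
$$\phi_i(z_i^w)=h^i(t_w)\qquad(0\le i\le n).$$
Let $A_r$ be the convex hull of $C$ and all steps $(z^w_{i-1},z^w_i)$ with $w_i=r$, over all four lengths. We refer to the vertices of $C$ and the steps of the paths $z^w$ as *generators*.

Fix $w$, with its associated $z$, $n$ and $\phi_i$. Let $\tau_i$ be the tangent to $h$ at $h^{i-1}(t_w)$. It is strictly increasing and tends to the identity as $\varepsilon\to0$. We claim that every generator $(a,b)$ satisfies
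$$\phi_i(b)\le\tau_i(\phi_{i-1}(a)), \tag{3}$$
with equality only for the $i$-th step of $z^w$. There are two cases.

- The $i$-th steps of $z$ and of the paths $z^{w'}$ with $|w'|=n$ satisfy $\phi_i(b)=h(\phi_{i-1}(a))$, with pairwise distinct values of $\phi_{i-1}(a)$. For these, the claim follows from the strict concavity of $h$.
- Every other generator tends to a vertex of $C$ different from $(z_{i-1},z_i)$ as $\varepsilon\to0$. By Lemma B.1(1), it satisfies (3) strictly when $\varepsilon$ is small.

So (3) holds throughout $D$, with equality only at the $i$-th step of $z^w$. This step is therefore a vertex of $D$, and it lies in $A_r$ only for $r=w_i$.

Let $\tau=\tau_n\circ\dots\circ\tau_1$. For a $D$-path $p$ of length $j\le N$, consider the inequality
$$\phi_n(p_j)\le\tau(\phi_0(p_0)). \tag{4}$$
If $j=n$, chaining the inequalities (3) proves (4), with equality only for $p=z^w$. If $j\ne n$, then (4) holds strictly for all $p$ once $\varepsilon$ is small. Indeed, counterexamples for $\varepsilon\to0$ would have a subsequence converging to a $C$-path $p$ of length $j$ with $\phi_n(p_j)\ge\phi_0(p_0)$, contradicting Lemma B.1(2). As (4) is affine in the endpoint pair, $z^w$ is isolated. Only finitely many words and lengths are involved, so one $\varepsilon$ works for all of them.

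By the same compactness argument, $H(D)$ lies in any given neighbourhood of $H(C)$ when $\varepsilon$ is small. It then avoids the set $Z$ from Lemma A.3. For $|w|>N$, the set $A_w\supseteq C^{|w|}$ meets $Z$, which proves the second claim. ∎

We now prove Proposition 3.1. Rounding $N$ up to the next even number that is at least 4 does not change $d_N$. We can thus assume that $N$ is even and $d_N=N/2-1$. In coordinate $i$, let $\eta_i(r)$ be the polygon $A_r$ from Lemma B.2 for $k=2i$. Every length from 1 to $N$ is then covered by some coordinate. Define
$$\eta'_i(s)=\mathrm{CH}\Big(\bigcup\{\eta_i(w)\mid (w\subseteq s)\in\mathcal S\}\Big).$$

All rules in $\mathcal S$ are captured. Now let $w\subseteq s$ be a rule outside $\mathcal S$. Every $\eta_i(w)$ contains $(0,0)$, so it suffices to find one coordinate with $\eta_i(w)\not\subseteq\eta_i'(s)$. If $|w|>N$, this follows from Lemma B.2(2).

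Otherwise, take a coordinate that covers $|w|$, and let $\ell$ isolate $z^w$. The set $\eta'_i(s)$ is the convex hull of endpoint pairs of paths of length at most $N$ that are labelled by other words. None of these paths is $z^w$. So $\ell$ is strictly smaller on $\eta'_i(s)$ than at the endpoint pair of $z^w$, which belongs to $\eta_i(w)$. ∎

## C. Proof of Proposition 4.1

We show that the paths which prevent a rule $r^n\subseteq s_n$ from being captured are essentially monotone. Two such paths in one coordinate can then be spliced, unless their lengths are almost equal.

### C.1. Witnesses

Let $A\subseteq\mathbb R^2$ be convex. For $n\ge2$, let
$$M_n=\mathrm{CH}(A^{n-2}\cup A^{n-1}\cup A^{n+1}),$$
where $A^{n-2}$ is omitted if $n=2$. An $A$-path $x$ of length $n$ is a *witness* if $(x_0,x_n)\notin M_n$. It is a *strong witness* if, in addition, $(x_0,x_n)\notin A^{n+2}$. These notions are preserved by translating or reflecting the real line, and by *reversal*, which inverts $A$ and reads paths backwards.

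A step $(a,b)\in A$ has *source* $a$ and *target* $b$. It goes *up* if $b>a$ and *down* if $b<a$. A number $t$ is *fixed* if $(t,t)\in A$. The word "between" always allows equality.

**Lemma C.1.** *Let $x$ be a witness of length $n$.*

1. *No $x_i$ is fixed.*
2. *If $(x_0,t)\in M_n$, then $x_n$ is not between $x_{n-1}$ and $t$. This applies whenever $(x_n,t)\in A$, and to $t=x_{n-2}$ if $n\ge3$.*

*Proof.* Repeating a fixed point would give $(x_0,x_n)\in A^{n+1}$. The second claim holds because $M_n$ is convex and contains $(x_0,x_{n-1})$. ∎

If there is no fixed point, then $A$ lies strictly on one side of the diagonal, so all steps have the same direction. Lemmas C.3 and C.4 below are then immediate. Until the end of Section C.2, we therefore assume, after a translation, that 0 is fixed.

It follows that witnesses avoid 0, and that $A$ is closed under scaling by factors in $[0,1]$. Call $t$ an *exit* if $(t,0)\in A$, and an *entry* if $(0,t)\in A$. The exits form an interval containing 0. So do the entries, and so do the fixed points.

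**Lemma C.2.**

1. *Two steps whose sources are not fixed and have the same sign go in the same direction. The same holds with targets in place of sources.*
2. *If two steps have sources of the same sign and targets of opposite signs, the source nearer to 0 is an exit. If they have targets of the same sign and sources of opposite signs, the target nearer to 0 is an entry.*
3. *If a witness $x$ has an exit $x_i$ and an entry $x_j$, then $j\le i$. If $x$ is strong, then $j<i$.*

*Proof.* By reversal, we only need the first halves of (1) and (2).

For (1), the segment joining two steps of opposite directions meets the diagonal. This yields a fixed point between their sources, so the source nearer to 0 would be fixed.

For (2), the segment joining the steps contains a point $(t,0)$ with $t$ between the sources.

For (3), consider the paths $x_0,\dots,x_i,0,\dots,0,x_j,\dots,x_n$. They realize every length from $n+2-(j-i)$ onwards. ∎

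In particular, if three consecutive points of a path have signs $\sigma,\sigma,-\sigma$, then one of the first two is an exit. If they have signs $-\sigma,\sigma,\sigma$, then one of the last two is an entry.

### C.2. Witnesses are Monotone

**Lemma C.3.** *A strong witness $x$ of length $n\ge3$ is strictly monotone.*

*Proof.* Suppose a step other than the first and the last changes sign. Let $x_a,\dots,x_b$ be the maximal subpath with alternating signs that contains this step. If $a>0$ and $b<n$, there is an exit at position $a-1$ or $a$, and an entry at position $b$ or $b+1$. This contradicts Lemma C.2(3). By reversal, we can thus assume $b=n$, and then $a\le n-2$.

We claim that $|x_{i+2}|>|x_i|$ for $a\le i\le n-2$. For $i=n-2$, this follows from Lemma C.1(2). Suppose the claim holds for $i+1$ but fails for $i$, and put $\rho=x_{i+2}/x_i\in(0,1]$. Scaling gives $(x_{i+2},\rho x_{i+1})\in A$. We also have $(x_{i+2},x_{i+3})\in A$, and $x_{i+1}$ is between $\rho x_{i+1}$ and $x_{i+3}$. Hence $(x_{i+2},x_{i+1})\in A$. Traversing the resulting cycle of length two gives $(x_0,x_n)\in A^{n+2}$, a contradiction. The claim follows by downward induction.

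We thus have $|x_{a+2}|>|x_a|$. If $a=0$, then $x_0$ is between $x_1$ and $x_2$, contradicting the reversal of Lemma C.1(2). If $a>0$, Lemma C.2(2) applied to $(x_{a-1},x_a)$ and $(x_{a+1},x_{a+2})$ shows that $x_a$ is an entry. As $x_{a-1}$ or $x_a$ is an exit, this contradicts Lemma C.2(3).

So $x_1,\dots,x_{n-1}$ have the same sign. By Lemma C.2(1), the first $n-1$ steps have a common direction, as do the last $n-1$. These two groups overlap because $n\ge3$. ∎

**Lemma C.4.** *Suppose there is an increasing strong witness $x$ of length $n\ge3$. Then every witness $y$ that is strong, or has length at least 4, is increasing.*

*Proof.* By the previous proof, $x_1,\dots,x_{n-1}$ have the same sign. Reversal combined with reflection preserves increasing paths, so we can assume that this sign is negative. By Lemma C.2(1), every step of $y$ with a negative source then goes up.

We must have $x_n>0$. Otherwise, scaling the last step by $x_n/x_{n-1}$ gives an upward step from $x_n$, contradicting Lemma C.1(2). By Lemma C.2(2), $x_{n-1}$ is an exit. As $x$ is strong, $x_{n-1}$ is not an entry.

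Call $j$ a *drop* if $y_{j-1}>0>y_j$, and suppose a drop $j$ exists. Apply Lemma C.2(2) to $(y_{j-1},y_j)$ and $(x_{n-2},x_{n-1})$. Since $x_{n-1}$ is not an entry, we find that $x_{n-1}<y_j<0$ and that $y_j$ is an entry. Being between $x_{n-1}$ and 0, it is also an exit. Hence $y$ is not strong, so its length is at least 4. By Lemma C.2(3), $y$ has no exit before position $j$ and no entry after it. In particular, $j$ is the only drop.

The points $y_0,\dots,y_{j-1}$ thus consist of zero or more negative points followed by positive ones. Two points of either kind would give a sign pattern $\sigma,\sigma,-\sigma$ with an exit before position $j$. So $j\le2$, and $y_{j+2}$ exists. If $y_{j+1}<0$, then $y_j<y_{j+1}<0$ and $y_{j+1}$ is an entry. If $y_{j+1}>0$, then also $y_{j+2}>0$, and one of these two points is an entry. Both cases are impossible, so there is no drop.

Finally, suppose a step of $y$ goes down. Its source is positive, hence so are all later points. By Lemma C.2(1), the last step $(y_{l-1},y_l)$ also goes down. Scaling it by $y_l/y_{l-1}$ gives a downward step from $y_l$, contradicting Lemma C.1(2). ∎

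### C.3. Splicing Witnesses

We use the following *quadrant test*: a point belongs to $A$ if each of the four closed axis-parallel quadrants at that point meets $A$. Indeed, no line can strictly separate the point from four points chosen in these quadrants.

**Lemma C.5.** *The lengths of two increasing witnesses differ by at most one.*

*Proof.* Suppose $x$ and $y$ are increasing witnesses of lengths $n$ and $l\ge n+2$. We first note that
$$x_0<y_1,\qquad y_{l-1}<x_n. \tag{5}$$
If $x_n\le y_{l-1}$, a convex combination of the last steps of $x$ and $y$ would be an upward step from $x_n$, contradicting Lemma C.1(2). The first inequality is symmetric.

Next, we cannot have $x_t\le y_j<y_{j+2}\le x_{t+1}$. Otherwise, the quadrant test with $(x_t,x_{t+1})$, $(y_j,y_{j+1})$ and $(y_{j+1},y_{j+2})$ gives $(y_j,y_{j+2})\in A$, and so $(y_0,y_l)\in A^{l-1}$.

Now suppose $x_t\le y_j<y_{j+1}\le x_{t+1}$ with $1\le j\le l-2$. By the previous paragraph, $y_{j-1}<x_t$ and $x_{t+1}<y_{j+2}$. We apply the quadrant test with $(x_t,x_{t+1})$ and $(y_j,y_{j+1})$, together with $(y_{j-1},y_j)$ and $(y_{j+1},y_{j+2})$ respectively, to obtain
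$$(x_t,y_{j+1})\in A,\qquad(y_j,x_{t+1})\in A. \tag{6}$$

For $1\le q\le l-n-1$, let $t_q$ be the least $t\in\{0,\dots,n-1\}$ with $y_{t+q+1}\le x_{t+1}$. By (5), such a $t$ exists. By minimality, or by (5) if $t_q=0$, we have $x_{t_q}<y_{t_q+q}$. So (6) applies with $t=t_q$ and $j=t_q+q$.

If $l\ge n+3$, then $t_2$ is defined and $t_1\le t_2$. The sequence
$$x_0,\dots,x_{t_1},\ y_{t_1+2},\dots,y_{t_2+2},\ x_{t_2+1},\dots,x_n$$
is then a path of length $n+1$, so $x$ is not a witness.

If $l=n+2$, then both
$$x_0,\dots,x_{t_1},y_{t_1+2},\dots,y_l\qquad\text{and}\qquad y_0,\dots,y_{t_1+1},x_{t_1+1},\dots,x_n$$
are paths of length $n+1=l-1$. Thus $(x_0,y_l)\in M_n$ and $(y_0,x_n)\in M_l$. Lemma C.1(2) gives $y_l<x_n$ when applied to $x$, and $x_n<y_l$ when applied to $y$. This is again a contradiction. ∎

### C.4. Counting Coordinates

Let $(\eta,\eta')$ be as in Proposition 4.1, with dimension $d\ge1$, and let $2\le n\le N-1$. As $r^n\subseteq s_n$ is not captured, we can assign $n$ to a coordinate $i$ with $\eta_i(r)^n\not\subseteq\eta'_i(s_n)$.

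For each $j\le N$, some rule with body $r^j$ is not captured, so $\eta(r^j)\neq\emptyset$. The convex set $\eta_i'(s_n)$ therefore contains $\eta_i(r)^j$ whenever $1\le j\le N$ and $j\not\equiv n$. It follows that $\eta_i(r)$ has a witness of length $n$, which is strong if $n\le N-2$.

Suppose a coordinate is assigned some $n$ with $3\le n\le N-2$. By Lemma C.3, we can assume after a reflection that the corresponding witness is increasing. The witnesses for the other assigned lengths are strong or have length $N-1\ge4$, so they are increasing by Lemma C.4. By Lemma C.5, this coordinate is assigned at most two lengths. Any other coordinate can only be assigned $2$ and $N-1$.

Hence $2d\ge N-2$, which gives $d\ge\lfloor(N-1)/2\rfloor$. ∎

## D. Proof of Proposition 5.1

As in Appendix B, we round $N$ up so that it is even and at least 4. Call a relation *inner* if it occurs in a body. We reset the weight of every other relation to $N$. Inner relations remain balanced, and all weights are now at most $N$. Let $\psi$ replace each letter $r$ of a word by $r^{\omega(r)}$. This map is injective.

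In coordinate $i$, let $A_r$ and $D$ be as in Lemma B.2, with $k=2i$. Let $\Pi(s)$, for $s\in\mathcal R$, be the smallest sets of $D$-paths such that:

1. $\Pi(s)$ contains all paths labelled $\psi(s)$;
2. for each rule $r_1\cdots r_n\subseteq s$ in $\mathcal P$, $\Pi(s)$ contains all concatenations of paths from $\Pi(r_1),\dots,\Pi(r_n)$ with matching endpoints;
3. if $s$ is inner, $\Pi(s)$ is closed under convex combinations.

For inner $s$, all paths in $\Pi(s)$ have length $\omega(s)$, so the last condition is meaningful. For every $s$, they have length at most $N$.

Let $\eta_i(s)$ be the convex hull of the endpoint pairs of the paths in $\Pi(s)$. For inner $s$, taking the hull adds no points. Condition 2 thus ensures that $\eta$ captures every rule of $\mathcal P$. Since $\diamond$ is associative and monotone, $\eta$ captures every entailed rule.

Conversely, suppose $\eta$ captures $w\subseteq s$. All the planar regions contain $(0,0)$, so $A_{\psi(w)}\subseteq\eta_i(w)\subseteq\eta_i(s)\subseteq H(D)$ in every coordinate. By Lemma B.2(2), $|\psi(w)|\le N$. Take a coordinate that covers this length, and let $z=z^{\psi(w)}$. Since $z$ is isolated and its endpoint pair lies in $\eta_i(s)$, we have $z\in\Pi(s)$.

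The steps of $z$ are vertices of $D$. Hence no subpath of $z$ is a convex combination of other $D$-paths, and condition 3 never produces a new subpath of $z$. By induction on conditions 1 and 2, every subpath of $z$ that lies in a set $\Pi(t)$ is labelled $\psi(w')$ for some $w'$ with $\mathcal P\models w'\subseteq t$. The only label of $z$ is $\psi(w)$, and $\psi$ is injective. We conclude that $\mathcal P\models w\subseteq s$.

For optimality, apply Proposition 4.1 to the rule base $\{r^j\subseteq s_c\mid 1\le j\le N,\ j\not\equiv c\}$, which satisfies the hypothesis with $\omega=1$. ∎

## E. Proof of Proposition 6.1

**Lemma E.1.** *A composition of $n$ polygons, each with at most $V$ vertices, has at most $16n^4V$ vertices.*

*Proof.* A polygon with at most $p\geq1$ vertices is defined by at most $4p$ linear inequalities, also in degenerate cases. The composition of two such polygons is thus a projection of a polytope in $\mathbb R^3$ defined by at most $8p$ inequalities. By Euler's formula, it has at most $16p$ vertices. Repeated halving gives the bound $16^{\lceil\log_2n\rceil}V\le16n^4V$. ∎

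For fixed $\mathcal R$, the encoder in Appendix B has $2^{O(N)}$ generators, and each decoder region is the hull of $2^{O(N)}$ compositions. Lemma E.1 thus gives the upper bound stated in Section 6.

For the lower bound, we use two known facts.

- A family of sets defined by a fixed first-order formula over the ordered field of reals, with varying parameters, has finite VC dimension. This follows from quantifier elimination and Goldberg & Jerrum (1995).
- Consider a family of subsets of an $n$-element set with VC dimension at most $\kappa$. If any two members differ in at least $\varepsilon n$ elements, where $0<\varepsilon\le1$, then it has at most $e(\kappa+1)(2e/\varepsilon)^\kappa$ members (Haussler, 1995).

Let $(\eta,\eta')$ faithfully capture $\mathcal Q$ up to depth $m$, with $V$ vertices in total. For $u,v\in\{0,1\}^m$, put $\alpha_u=a_{u_m}\cdots a_{u_1}e_0$ and $\beta_v=a_{v_1}\cdots a_{v_m}$. The rule $\alpha_u\beta_v\subseteq e_c$ is captured iff $\langle u,v\rangle=c$, where the inner product is taken modulo 2. In particular, $\eta(\alpha_u\beta_v)\ne\emptyset$, so the dimension is at most $V$.

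By Lemma E.1, each $\eta_i(\alpha_u)$ and each $\eta_i(\beta_v)$ is a union of $16(m+1)^4V$ numbered triangles, possibly degenerate or repeated. A *test* consists of a coordinate $i$, one of at most $4V$ half-planes defining $\eta'_i(e_0)$, and two triangle numbers. The number of tests is $T=O(m^8V^4)$.

For a given test, let $S_u$ be the set of all $v$ for which the composition of the selected triangles of $\eta_i(\alpha_u)$ and $\eta_i(\beta_v)$ is not contained in the selected half-plane. By the first fact, the family of these sets has VC dimension at most an absolute constant $\kappa$.

For each $u\neq0$, the union of the sets $S_u$ over all tests is $\{v\mid\langle u,v\rangle=1\}$, which has $2^{m-1}$ elements. We can therefore fix one test and a set $U$ of at least $(2^m-1)/T$ vectors such that $|S_u|\ge2^{m-1}/T$ for all $u\in U$.

Among these sets, choose a maximal subfamily whose members pairwise differ in at least $2^m/(8T)$ elements. By the second fact, it has $O(T^\kappa)$ members. Every $S_u$ with $u\in U$ differs from some member $S$ in fewer than $2^m/(8T)\le|S|/4$ elements. At least three quarters of the $v\in S$ then satisfy $\langle u,v\rangle=1$, so that
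$$\Big|\sum_{v\in S}(-1)^{\langle u,v\rangle}\Big|\ge\frac{|S|}2.$$
By Parseval's identity, the squares of these sums over all $u\in\{0,1\}^m$ add up to $2^m|S|$. Each $S$ thus serves at most $2^{m+2}/|S|\le8T$ vectors $u$. We obtain $(2^m-1)/T=O(T^{\kappa+1})$. Hence $T=2^{\Omega(m)}$, and so $V=2^{\Omega(m)}$. ∎
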